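# The Price of Strategic Behavior in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris, Podimata, and Wu showed that a decision maker with two actions can fully undo bounded manipulation of contexts, while one with three actions cannot. We ask what *fraction* of the reward available from truthful agents can always be kept. For $n$ actions with nonnegative linear rewards in dimension $d$, let $m=\min\{n,d+1\}$. We show that the worst-case ratio between the truthful optimum and the strategic optimum lies between $\ln m-O(\ln\ln m)$ and $\ln m+1$. The upper bound is attained by linear policies, and an efficient bandit algorithm achieves ratio $\ln m+2$ up to an additive $\tilde O(\sqrt T)$ term. The lower bound holds for arbitrary policies, and rests on an extension of the cycle lemma for random walks to convex sets. We also show that the price becomes $2-o(1)$ if actions may be assigned by lottery. It is exactly $n-1$ if rewards may be negative and one action is a null action.

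## 1 Introduction

A platform that chooses among several discounts, or a bank that chooses among several loans, must expect people to adjust their data to obtain the option they like best. The *strategy-aware contextual bandit* model of Harris, Podimata, and Wu [5] describes this situation. The decision maker's reward is linear in an agent's private type, and the agent may present any context within distance $\delta$ of that type. With two actions, shifting the decision boundary recovers all of the reward available from truthful agents. With three, some reward must be lost, so regret against the truthful benchmark grows linearly.

This impossibility does not say whether a long menu of actions is still worth having. The two-action result, applied to the best pair of actions, guarantees only a $2/n$ fraction of the benchmark. We determine the best possible fraction, including its leading constant, and call its reciprocal the *price of strategic behavior*.

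Writing $m=\min\{n,d+1\}$, we make three contributions. (1) We give a linear policy that keeps a $1/(1+\ln m)$ fraction of the benchmark for every type, every $\delta$, and every agent ranking of the actions. We then show how to learn such a policy from bandit feedback. (2) We prove that no policy, linear or not, can guarantee more than a $1/(\ln m-O(\ln\ln m))$ fraction. (3) We determine how the price changes when lotteries or negative rewards are allowed.

## 2 Related Work

**Strategic learning.** Strategic classification goes back to Hardt et al. [3]. The closest results to ours are those of [5] and of Harris et al. [4]. The latter characterize the populations that an arbitrary policy can serve perfectly, and learn such a policy under a reward gap assumption. Harris et al. [6] improve the regret bounds for two actions. These papers ask when the truthful benchmark is attainable. We know of no earlier tight multiplicative guarantee for the case in which it is not. Trachtenberg and Rosenfeld [16] show that manipulation bounds the curvature of effective decision boundaries, and our Lemma 5.2 is a large-$\delta$ form of this observation. Zhang et al. [17] separate randomized from deterministic mechanisms by mixing the best and worst outcomes, a device we use in Section 6.

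**Prophet inequalities and delegation.** Kleinberg and Kleinberg [13] observed that an agent who picks a favorite eligible option behaves like a stopping rule, with preference playing the role of time. A stopping rule loses a factor of $2$ for independent values and a factor of $n$ for dependent ones (see [8], and [9] for linear correlations). Our problem differs in that the rule may inspect future values, but in the worst case only through tests whose continuation regions are convex. Our distribution over thresholds is the standard one from robust pricing [2].

**Random walks and convex geometry.** Lemma 5.4 adapts the cyclic-shift argument behind the identities of Kac [10] and Spitzer [15] from partial sums to superadditive functions of them. We also use Ball's bound on the Gaussian perimeter of convex sets [1].

## 3 Model and Preliminaries

We follow the model of [5]. The action set is $\mathcal A=\{1,\dots,n\}$ with $n\ge2$, and $m:=\min\{n,d+1\}$.

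> **Interaction protocol.** In each round $t\in[T]$:
> 1. The decision maker announces a Borel policy $\pi_t:\mathbb R^d\to\mathcal A$.
> 2. An agent of private type $\mathbf x_t\in\mathbb R^d$ presents a context $\mathbf x'_t\in\mathbb R^d$.
> 3. The action $a_t=\pi_t(\mathbf x'_t)$ is played. The agent gets $r^A(a_t)$, and the decision maker gets and observes $\langle\boldsymbol\theta_{a_t},\mathbf x_t\rangle+\nu_t$.

The noise $\nu_t$ has conditional mean zero and conditional variance at most $\sigma^2$. The function $r^A$ and the budget $\delta$ are known. The policy may be drawn at random, but the agent sees the outcome of the draw. The type $\mathbf x_t$ may depend on the past, but not on the draw in round $t$.

**Assumption 3.1** (Best Response). *An agent of type $\mathbf x$ maximizes $r^A(\pi(\mathbf x'))$ subject to $\|\mathbf x'-\mathbf x\|_2\le\delta$. The agent presents $\mathbf x$ whenever this is optimal. Other ties are broken arbitrarily.*

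**Assumption 3.2** (Nonnegative Rewards). *Every type $\mathbf x$ that occurs satisfies $\langle\boldsymbol\theta_a,\mathbf x\rangle\ge0$ for all $a\in\mathcal A$.*

Assumption 3.2 is the usual one for multiplicative guarantees, and we drop it in Section 6. We say that $\mathbf x$ *reaches* a set $S$ if some point of $S$ is within distance $\delta$ of $\mathbf x$. We write $V(\mathbf x)=\max_a\langle\boldsymbol\theta_a,\mathbf x\rangle$.

**Definition 3.3** (Price of Strategic Behavior). *An instance consists of $(\boldsymbol\theta_a)_a$, $r^A$, $\delta$, and a boundedly supported distribution of types. Let $\mathrm{OPT}=\mathbb E[V(\mathbf x)]$ and $\mathrm{VAL}=\sup_\pi\mathbb E\langle\boldsymbol\theta_{\pi(\mathbf x')},\mathbf x\rangle$. Then $\mathrm{Price}(n,d)$ is the supremum of $\mathrm{OPT}/\mathrm{VAL}$ over instances with $\mathrm{OPT}>0$.*

**Definition 3.4** ($\alpha$-Strategic Regret). *Following [11], we define*
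$$R_\alpha(T)=\sum_{t=1}^T\big(\alpha V(\mathbf x_t)-\langle\boldsymbol\theta_{a_t},\mathbf x_t\rangle\big).$$

The strategic regret of [5] is the case $\alpha=1$.

## 4 A logarithmic price using linear policies

An agent can certify a single linear inequality about their type by crossing a shifted hyperplane. Certifying that an action is optimal requires many inequalities at once, which is the source of the difficulty. We therefore compare every action with one linear baseline. Its existence is the classical Minkowski–Radon inequality, proved in Appendix A.1 for completeness.

Throughout this section, $\hat{\boldsymbol\theta}_1,\dots,\hat{\boldsymbol\theta}_n$ are arbitrary estimates of the reward parameters.

**Lemma 4.1.** *There is a point $\mathbf c\in\mathrm{conv}\{\hat{\boldsymbol\theta}_a\}$, computable by linear programming, such that for all $\mathbf x$,*
$$m\langle\mathbf c,\mathbf x\rangle\ge\max_a\langle\hat{\boldsymbol\theta}_a,\mathbf x\rangle+(m-1)\min_a\langle\hat{\boldsymbol\theta}_a,\mathbf x\rangle.$$

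For $\tau\ge1$, let $\boldsymbol\beta_a=\hat{\boldsymbol\theta}_a-\tau\mathbf c$, and say that $a$ *qualifies* for $\mathbf x$ if $\langle\boldsymbol\beta_a,\mathbf x\rangle\ge0$. Let $\mathcal A_0$ be the set of actions that minimize $r^A$. The policy $\pi_\tau$ assigns to $\mathbf x'$ the first action $a\notin\mathcal A_0$ that passes the test
$$\langle\boldsymbol\beta_a,\mathbf x'\rangle\ge\delta\|\boldsymbol\beta_a\|_2.$$
If there is none, it assigns the first maximizer of $\langle\hat{\boldsymbol\theta}_a,\mathbf x'\rangle$ over $\mathcal A_0$. The shift is that of [5], and every action is assigned on an intersection of half-spaces.

**Proposition 4.2.** *If some action qualifies for $\mathbf x$, then an agent of type $\mathbf x$ receives a qualifying action under $\pi_\tau$.*

*Proof.* The largest reachable value of $\langle\boldsymbol\beta_a,\mathbf x'\rangle$ is $\langle\boldsymbol\beta_a,\mathbf x\rangle+\delta\|\boldsymbol\beta_a\|_2$. Hence the agent can pass the test for $a$ exactly when $a$ qualifies.

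If an action outside $\mathcal A_0$ qualifies, every best response yields an action outside $\mathcal A_0$. The agent has passed the test for that action, so it qualifies. Otherwise every reachable context yields an action in $\mathcal A_0$. The agent then stays at $\mathbf x$ and receives the action of $\mathcal A_0$ with the highest estimate, which qualifies. $\square$

We draw $\tau\in[1,m]$ from the distribution
$$\mathbb P(\tau\le\rho)=\frac{1+\ln\rho}{1+\ln m}\qquad(1\le\rho\le m).\tag{1}$$
It has an atom at $1$ and satisfies $\mathbb E[\tau\mathbf 1\{\tau\le\rho\}]=\rho/(1+\ln m)$.

**Theorem 4.3.** *Fix a type $\mathbf x$, and let $\Delta=\max_a|\langle\hat{\boldsymbol\theta}_a-\boldsymbol\theta_a,\mathbf x\rangle|$. The expected reward of $\pi_\tau$ on this type is at least*
$$\frac{V(\mathbf x)}{1+\ln m}-(m+1)\Delta.$$
*In particular, $\mathrm{Price}(n,d)\le1+\ln m$.*

*Proof.* Let $b=\langle\mathbf c,\mathbf x\rangle$ and $\hat V=\max_a\langle\hat{\boldsymbol\theta}_a,\mathbf x\rangle\ge b$. Lemma 4.1 and Assumption 3.2 give $mb\ge V(\mathbf x)-m\Delta$. If $b\le0$, the claimed bound is nonpositive and there is nothing to prove.

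Otherwise let $\rho=\min\{\hat V/b,m\}\in[1,m]$, so that $\rho b\ge V(\mathbf x)-m\Delta$. When $\tau\le\rho$, some action qualifies, and the reward is at least $\tau b-\Delta$ by Proposition 4.2. When $\tau>\rho$, the reward is nonnegative. The expected reward is therefore at least $\rho b/(1+\ln m)-\Delta$. $\square$

When the parameters are unknown, we explore with constant policies, under which agents do not move. A multiplicative benchmark lets us explore at a rate that does not decay with $T$. The estimates are updated by an online Newton step [7].

> **Algorithm 1.** *Input:* bounds $W\ge\|\boldsymbol\theta_a\|_2$ and $R\ge\|\mathbf x_t\|_2$.
>
> Set $p=1/(2+\ln m)$. For all $a$, set $\hat{\boldsymbol\theta}_a=\mathbf 0$ and $M_a=R^2I$. In each round:
> - With probability $1-p$, draw $\tau$ from (1) and announce $\pi_\tau$.
> - With probability $p$, announce a uniformly random constant action $a$, and observe $\mathbf x_t$ and the reward $r$. Add $\mathbf x_t\mathbf x_t^\top$ to $M_a$. Replace $\hat{\boldsymbol\theta}_a$ by the $M_a$-norm projection of $\hat{\boldsymbol\theta}_a-(\langle\hat{\boldsymbol\theta}_a,\mathbf x_t\rangle-r)M_a^{-1}\mathbf x_t$ onto the Euclidean ball of radius $W$.

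**Theorem 4.4** (Proof in Appendix A.2). *Let $\alpha=1/(2+\ln m)$ and $\Gamma=2R^2W^2+2\sigma^2d\ln(1+T/d)$. Algorithm 1 satisfies*
$$\mathbb E[R_\alpha(T)]\le(m+1)\,n\sqrt{(2+\ln m)\,\Gamma\,T}.$$

## 5 A matching lower bound for all policies

We now show that nonlinear policies cannot improve even the leading constant in Theorem 4.3.

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, for all sufficiently large $m$,*
$$\mathrm{Price}(n,d)\ge\ln m-C_0\ln\ln m.$$

*Proof Sketch.* List the actions from most to least preferred. When $\delta$ is large, the types that pass over the first few actions form an essentially convex set. Along the list we place a geometrically increasing ladder of rewards that ends at an unknown height. The decision maker wants each agent to stop near the top of their ladder.

We hide the rungs among many small rewards, whose size is proportional to the height and whose number is roughly log-uniform. A convex test cannot use the hidden later rungs to justify continuing, so it must infer the height from the small rewards. A cycle lemma shows that no convex test does this better than adding them up, which earns about a $1/\ln m$ fraction of the height.

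*Proof.* Let $N=\min\{n,d\}\ge m-1$, and set
$$\ell=\lceil\ln N\rceil,\quad\varepsilon=\ell^{-2},\quad q=1-\tfrac1\ell,\quad B=\ell^3,\quad s=\ell^{33},\quad K=\Big\lfloor\frac N{3sB}\Big\rfloor.$$
Then $H:=\sum_{k=1}^K1/k=\ln N-O(\ln\ln N)$. A *noise entry* is a random variable $\frac\varepsilon2(1+g/\ell)\in[0,\varepsilon]$, where $g$ is a standard Gaussian clipped to $[-\ell,\ell]$. We use three lemmas, which are proved in Appendix B.

**Lemma 5.2.** *Fix a bounded set $Q\subset\mathbb R^d$ and $\eta,\gamma>0$, and let $\boldsymbol\zeta$ be uniform on $[0,\eta]^d$. For all sufficiently large $\delta$, every Borel set $S$ has an associated closed convex set $C(S)$ with the following property. For each $\mathbf z\in Q$, with probability at least $1-\gamma$,*
$$\mathbf z+\boldsymbol\zeta\in C(S)\iff\mathbf z+\boldsymbol\zeta\text{ does not reach }S.$$

**Lemma 5.3.** *Partition $M\le N$ coordinates into $r$ parts, each of size at least $\mu$. Let $\mathbf y\in\mathbb R^M$ have independent noise entries. Form $\mathbf y'$ by overwriting, independently for each $i$, a uniformly random coordinate of part $i$ with a fixed number $h_i\in[0,1]$. Then for every closed convex $C$,*
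$$\mathbb P(\mathbf y'\in C)\le\mathbb P(\mathbf y\in C)+\varepsilon+8\ell^4M^{1/4}\sqrt{r/\mu}+2Ne^{-\ell^2/2}.$$

**Lemma 5.4.** *Let $D$ be closed and convex, and let $f(\mathbf y)=\sup\{\lambda>0:\mathbf y/\lambda\in D\}$, with $\sup\emptyset=0$. If $\mathbf Z_1,\dots,\mathbf Z_K$ are exchangeable random vectors with partial sums $\mathbf Y_k$, then*
$$\sum_{k=1}^K\frac1k\,\mathbb E\big[f(\mathbf Y_k)\,\mathbf 1\{f(\mathbf Y_k)\le1\}\big]\le1.$$

**Step 1: The instance.** Let $\boldsymbol\theta_a=\mathbf e_a$ for $a\le N$, and $\boldsymbol\theta_a=\mathbf 0$ for $a>N$. Agents strictly prefer smaller indices. Split $\{1,\dots,N\}$ into $B$ consecutive blocks, each of size at least $3sK$.

Independently for each block $i$, list its coordinates in uniformly random order, and call the first one $J_i$. From the rest of the list, cut $K$ consecutive groups whose sizes are independent and uniform on $\{s+1,\dots,2s\}$.

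Let $\mathbf Z_k$ have independent noise entries on the $k$-th group of every block, and zeros elsewhere. Given $J_1,\dots,J_B$, the vectors $\mathbf Z_k$ are exchangeable. Draw an independent $\kappa$ with $\mathbb P(\kappa=k)=1/(kH)$, and put $\mathbf Y=\mathbf Z_1+\dots+\mathbf Z_\kappa$. For $1\le j\le B$, define
$$u_j=q^{B-j},\qquad\mathbf b_j=\sum_{i\le j}u_i\mathbf e_{J_i},\qquad\mathbf x^{(j)}=\mathbf b_j+u_j\mathbf Y+\boldsymbol\zeta,$$
where $\boldsymbol\zeta$ is independent and uniform on $[0,\varepsilon u_1]^d$.

The agent has type $\mathbf x^{(j)}$ with probability $1/(Uu_j)$, where $U=\sum_j1/u_j$. Since $V(\mathbf x^{(j)})\ge u_j$, we have $\mathrm{OPT}\ge B/U$. We choose $\delta$ by Lemma 5.2, with $Q=[0,1]^d$, $\eta=\varepsilon u_1$, and $\gamma=\varepsilon$.

**Step 2: Reduction to convex sets.** Fix a policy. Let $S_i$ be the set of contexts that it maps into blocks $1,\dots,i$, and let $C_i=C(S_i)$. An agent receives an action from these blocks exactly when they reach $S_i$. Let $F_i(j)$ be the probability that $\mathbf x^{(j)}$ does not reach $S_i$, with $F_0(j)=1$.

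On type $\mathbf x^{(j)}$, an action in block $i\le j$ earns at most $u_i+2\varepsilon u_j$, and any other action earns at most $2\varepsilon u_j$. Write $w_t=q^{t-1}-q^t$, so that $\sum_{t\ge1}w_t=1$. The expected reward $\mathrm{Rew}_j$ on $\mathbf x^{(j)}$ satisfies
$$\begin{aligned}\frac{\mathrm{Rew}_j}{u_j}&\le2\varepsilon+\sum_{i=1}^jq^{j-i}\big(F_{i-1}(j)-F_i(j)\big)\\&=2\varepsilon+q^{j-1}+\sum_{i=1}^{j-1}w_{j-i}F_i(j)-F_j(j).\end{aligned}\tag{2}$$
By Lemma 5.2, $F_i(j)$ is within $\varepsilon$ of $\mathbb P(\mathbf x^{(j)}\in C_i)$.

**Step 3: Removing the later rungs.** For $i\le j$, let
$$G_i(j)=\mathbb P(\mathbf b_i+u_j\mathbf Y+\boldsymbol\zeta\in C_i).$$
Then $F_j(j)\ge G_j(j)-\varepsilon$. We claim that for $i<j$,
$$F_i(j)\le G_i(j)+O(\varepsilon).\tag{3}$$

Condition on $\kappa=k$, on $\boldsymbol\zeta$, and on all randomness outside blocks $i+1,\dots,j$. In each of these blocks $i'$, condition also on the set formed by $J_{i'}$ and the first $k$ groups. This set has between $ks$ and $3ks$ elements, and $J_{i'}$ is uniform in it.

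On the union of these sets, $(\mathbf x^{(j)}-\boldsymbol\zeta)/u_j$ is distributed as $\mathbf y'$ in Lemma 5.3, with $h_{i'}=u_{i'}/u_j$, $r\le B$, $\mu=ks$, and $M\le3ksB$. All other coordinates are fixed, so membership in $C_i$ is a closed convex condition on $\mathbf y'$. Replacing $\mathbf y'$ by $\mathbf y$ lowers its probability by at most
$$\varepsilon+11\ell^4B^{3/4}s^{-1/4}+2Ne^{-\ell^2/2}=O(\varepsilon).$$

Now undo the conditioning on the sets. After the replacement, each of these blocks carries independent noise entries on a uniformly random subset. The same is true of $\mathbf Y$, except that the subset has one element fewer. Adding $1$ to a uniform variable on $\{s+1,\dots,2s\}$ changes its law by $1/s$ in total variation. Passing to $\mathbf b_i+u_j\mathbf Y+\boldsymbol\zeta$ therefore costs at most a further $B/s\le\varepsilon$. This proves (3).

**Step 4: Applying the cycle lemma.** Sum (2) over $j$, using (3) and $\sum_jq^{j-1}\le\ell=\varepsilon B$. This gives
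$$\sum_{j=1}^B\frac{\mathrm{Rew}_j}{u_j}\le O(\varepsilon B)+\sum_{i=1}^B\Big[\sum_{t=1}^{B-i}w_tG_i(i+t)-G_i(i)\Big].\tag{4}$$

Fix $i$, and condition on $\boldsymbol\zeta$ and $J_1,\dots,J_B$. Let $D=\{\mathbf y:\mathbf b_i+u_i\mathbf y+\boldsymbol\zeta\in C_i\}$, and let $f$ be as in Lemma 5.4. Since $u_{i+t}=u_i/q^t$, the $i$-th bracket in (4) is the expectation of
$$\Psi=\sum_{t=1}^{B-i}w_t\mathbf 1\{\mathbf Y/q^t\in D\}-\mathbf 1\{\mathbf Y\in D\}.$$

Suppose that $\Psi>0$. Then $\mathbf Y\notin D$, and $\mathbf Y/q^t\in D$ for some $t\ge1$. The set $\{\lambda>0:\mathbf Y/\lambda\in D\}$ is an interval that contains a point below $1$ and omits $1$. Hence $f(\mathbf Y)\le1$, and
$$\Psi\le\sum_{t:\,q^t\le f(\mathbf Y)}w_t\le\frac{f(\mathbf Y)}q.$$
In every case, then, $\Psi\le q^{-1}f(\mathbf Y)\mathbf 1\{f(\mathbf Y)\le1\}$. By Lemma 5.4 and the law of $\kappa$, we get $\mathbb E\Psi\le1/(qH)$.

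The policy's expected reward is the left side of (4) divided by $U$. Since the policy was arbitrary,
$$\frac{\mathrm{VAL}}{\mathrm{OPT}}\le\frac1{qH}+O(\varepsilon)=\frac1H+O(\ell^{-2}).$$
Thus $\mathrm{OPT}/\mathrm{VAL}\ge H-O(1)=\ln m-O(\ln\ln m)$. $\square$

The hard instance has a budget that is large compared with the spread of the types. Scaling the types and $\delta$ together preserves the ratio, so such an instance exists for every $\delta>0$. If types are drawn independently from it, each round earns at most $\mathrm{VAL}$ in expectation.

**Corollary 5.5.** *For large $m$ and $1/\alpha<\ln m-C_0\ln\ln m$, there is an instance on which every algorithm has $\mathbb E[R_\alpha(T)]=\Omega(T)$, even if it knows the instance.*

## 6 Lotteries and negative rewards

Two changes to the model move the price in opposite directions. Both results are proved in Appendix C.

A *lottery policy* maps each context to a distribution over actions, and the action is drawn after the agent moves. Agents maximize their expected reward, and we consider policies for which best responses exist.

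**Proposition 6.1.** *With lottery policies, the price is at most $2$, and it tends to $2$ as $m\to\infty$.*

Next we return to ordinary policies and drop Assumption 3.2. We assume instead that there is a *null action* with $\boldsymbol\theta_a=\mathbf 0$, such as declining to lend.

**Proposition 6.2.** *With rewards of arbitrary sign and a null action, the price is exactly $n-1$ for every $d\ge2$.*

## 7 Conclusions and future research

With nonnegative rewards, strategic behavior costs a factor of $(1+o(1))\ln\min\{n,d\}$ in the worst case, both offline and online, and linear policies suffice to achieve it.

Several questions remain. Our lower bound is asymptotic, and we have not optimized its second-order term. Is the price in fact $\ln m+O(1)$? The exact price for three actions is also open. Finally, it would be useful to know how the price grows with the ratio between $\delta$ and the spread of a smooth population.

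## A Proofs from Section 4

### A.1 Proof of Lemma 4.1

This is the standard argument from Helly's theorem (see [12]). Let $P=\mathrm{conv}\{\hat{\boldsymbol\theta}_a\}$ and $P_a=\frac1m\hat{\boldsymbol\theta}_a+\frac{m-1}mP\subseteq P$. Any $m$ of the sets $P_a$ contain the average of the corresponding $m$ points. Since $\dim P\le m-1$, Helly's theorem gives a point $\mathbf c\in\bigcap_aP_a$.

For every $a$ we then have $m\mathbf c=\hat{\boldsymbol\theta}_a+(m-1)\mathbf p_a$ for some $\mathbf p_a\in P$, which implies the inequality. These conditions are linear in $\mathbf c$ and in the convex coefficients of the points $\mathbf p_a$. $\square$

### A.2 Proof of Theorem 4.4

Fix an action $a$. Let $\Phi=\|\hat{\boldsymbol\theta}_a-\boldsymbol\theta_a\|_{M_a}^2$, which is initially at most $R^2W^2$. Let $\Delta_{t,a}=\langle\hat{\boldsymbol\theta}_a-\boldsymbol\theta_a,\mathbf x_t\rangle$, using the estimate at the start of round $t$.

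Suppose that $a$ is updated in round $t$, and put $\omega=\mathbf x_t^\top(M_a+\mathbf x_t\mathbf x_t^\top)^{-1}\mathbf x_t$. Since $M_a\succeq R^2I$, we have $\omega\le1/2$. Projection does not increase the distance to $\boldsymbol\theta_a$, so the new value of $\Phi$ is at most
$$\Phi+\Delta_{t,a}^2-2(\Delta_{t,a}-\nu_t)\Delta_{t,a}+(\Delta_{t,a}-\nu_t)^2\omega.$$
The expectation of this over $\nu_t$ is at most $\Phi-\Delta_{t,a}^2/2+\sigma^2\omega$.

Each $\omega$ is at most the corresponding increase in $\ln\det M_a$, so these values sum to at most $d\ln(1+T/d)$. Action $a$ is updated with probability $p/n$, independently of $\Delta_{t,a}$. Telescoping gives $\frac pn\sum_t\mathbb E\Delta_{t,a}^2\le\Gamma$. By Cauchy–Schwarz,
$$\sum_t\mathbb E\max_a|\Delta_{t,a}|\le\Big(T\sum_{t,a}\mathbb E\Delta_{t,a}^2\Big)^{1/2}\le n\sqrt{T\Gamma/p}.$$

Exploration rounds have nonnegative expected reward. Applying Theorem 4.3 to the other rounds, and using $(1-p)/(1+\ln m)=\alpha$, completes the proof. $\square$

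## B Proofs from Section 5

### B.1 Proof of Lemma 5.2

Let $R>0$ bound the norms of all points in $Q+[0,\eta]^d$, and take $\delta>R$. A type $\mathbf x$ reaches a point $\mathbf y$ exactly when $2\langle\mathbf y,\mathbf x\rangle\ge\|\mathbf y\|^2-\delta^2+\|\mathbf x\|^2$. Define
$$C(S)=\{\mathbf x:2\langle\mathbf y,\mathbf x\rangle\le\|\mathbf y\|^2-\delta^2+R^2\text{ for all }\mathbf y\in S\}.$$
Let $\|\mathbf x\|\le R$. If $\mathbf x$ does not reach $S$, then $\mathbf x\in C(S)$.

Suppose instead that $\mathbf x\in C(S)$ reaches some $\mathbf y\in S$. The constraint for $\mathbf y$ gives $(\|\mathbf y\|+R)^2\ge\delta^2$, so $|y_i|\ge(\delta-R)/\sqrt d$ for some $i$. Let $h=R^2\sqrt d/(\delta-R)$. Moving $\mathbf x$ by $h\,\mathrm{sign}(y_i)\mathbf e_i$ raises $2\langle\mathbf y,\mathbf x\rangle$ by at least $2R^2$, and so takes it out of $C(S)$.

Every line meets $C(S)$ in an interval. For each of the $2d$ signed coordinate directions, the probability that $\mathbf z+\boldsymbol\zeta$ lies in $C(S)$ but leaves it after such a move is therefore at most $h/\eta$. The total $2dh/\eta$ is below $\gamma$ for large $\delta$, uniformly in $S$ and $\mathbf z$. $\square$

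### B.2 Proof of Lemma 5.3

We use the following result.

**Theorem B.1** (Ball [1]; see [14, Section 1] for this form). *If $\mathbf g$ is a standard Gaussian vector in $\mathbb R^M$ and $C$ is closed and convex, then $\mathbb P(0<\mathrm{dist}(\mathbf g,C)\le\rho)\le4M^{1/4}\rho$ for all $\rho>0$.*

Call $\mathbf y$ *bad* if $\mathbf y\notin C$ and $\mathbb P(\mathbf y'\in C\mid\mathbf y)\ge\varepsilon$. Then
$$\mathbb P(\mathbf y'\in C)\le\mathbb P(\mathbf y\in C)+\varepsilon+\mathbb P(\mathbf y\text{ is bad}).$$

Fix a bad $\mathbf y$. By convexity, $\bar{\mathbf y}=\mathbb E[\mathbf y'\mid\mathbf y,\ \mathbf y'\in C]$ lies in $C$. Under the same conditioning, let $p_a$ be the probability that coordinate $a$ is overwritten. Then $p_a\le1/(\varepsilon\mu)$, $\sum_ap_a=r$, and $|\bar y_a-y_a|\le p_a$. Hence
$$0<\mathrm{dist}(\mathbf y,C)\le\Big(\sum_ap_a^2\Big)^{1/2}\le\ell\sqrt{r/\mu}.$$

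Except with probability at most $2Ne^{-\ell^2/2}$, no entry is clipped. In that case $\mathbf y$ agrees with a spherical Gaussian vector whose coordinates have standard deviation $1/(2\ell^3)$. Theorem B.1 gives
$$\mathbb P(\mathbf y\text{ is bad})\le8\ell^4M^{1/4}\sqrt{r/\mu}+2Ne^{-\ell^2/2}.\qquad\square$$

### B.3 Proof of Lemma 5.4

The function $f$ is positively homogeneous. If $f(\mathbf y)>0$ and $f(\mathbf y')>0$, then $f(\mathbf y+\mathbf y')\ge f(\mathbf y)+f(\mathbf y')$. This holds because $(\mathbf y+\mathbf y')/(\lambda+\lambda')$ is a convex combination of $\mathbf y/\lambda$ and $\mathbf y'/\lambda'$.

Fix $k$, and place $\mathbf Z_1,\dots,\mathbf Z_k$ on a circle. Let $c_i$ be the largest value of $f$ on the sum of an arc that starts at $i$ and has between $1$ and $k-1$ terms. If $k=1$, set $c_1=0$. We claim that whenever $f(\mathbf Y_k)<\infty$,
$$\sum_{i=1}^k\big(f(\mathbf Y_k)-c_i\big)^+\ge f(\mathbf Y_k).\tag{5}$$

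**Case 1:** Some $c_i$ is zero. Then the $i$-th term alone gives (5).

**Case 2:** Every $c_i$ is positive. For each $i$, choose an arc attaining $c_i$, and map $i$ to the index just after that arc. This map has a cycle $I$. Laid end to end, the arcs of $I$ wind around the circle a whole number $r\ge1$ of times. Each arc has fewer than $k$ terms, so $r\le|I|-1$. Superadditivity gives
$$\sum_{i\in I}c_i\le f(r\mathbf Y_k)\le(|I|-1)f(\mathbf Y_k),$$
which implies (5).

Now let $\rho_k=\max_{1\le j<k}f(\mathbf Y_j)$, with $\rho_1=0$. Cyclic shifts preserve both $\mathbf Y_k$ and the joint law of $\mathbf Z_1,\dots,\mathbf Z_k$. Therefore (5) yields
$$\frac1k\,\mathbb E\big[f(\mathbf Y_k)\mathbf 1\{f(\mathbf Y_k)\le1\}\big]\le\mathbb E\big[(f(\mathbf Y_k)-\rho_k)^+\mathbf 1\{f(\mathbf Y_k)\le1\}\big].$$
For every outcome, the nonempty intervals $(\rho_k,f(\mathbf Y_k)]$ with $f(\mathbf Y_k)\le1$ are disjoint subsets of $[0,1]$. The right sides thus sum over $k$ to at most $1$. $\square$

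## C Proofs from Section 6

### C.1 Proof of Proposition 6.1

**Upper bound.** If $r^A$ is constant, agents never move and nothing is lost. Otherwise normalize $r^A$ to have minimum $0$ and maximum $1$. Given a context $\mathbf x'$, let $a$ maximize $\langle\boldsymbol\theta_a,\mathbf x'\rangle$. Assign $a$ with probability $1/2$, the agent's favorite action with probability $(1-r^A(a))/2$, and the agent's least favorite action otherwise.

Every context gives the agent expected reward $1/2$, so the agent does not move. The decision maker earns at least $V(\mathbf x)/2$.

**Lower bound.** Take $N$, $\ell$, $\varepsilon$, and $\boldsymbol\theta_a$ as in Section 5. Let $r^A(1)=1$, and $r^A(a)=0$ for $a>1$. Take $\mathbf y,\mathbf y'$ from Lemma 5.3 with $r=1$, $M=\mu=N-1$, and $h_1=1$. The types are $(1/\ell,\mathbf y)+\boldsymbol\zeta$ and $(1/\ell,\mathbf y')+\boldsymbol\zeta$, where the first summands are padded with zeros. Their unnormalized weights are $1$ and $1/\ell$. Choose $\boldsymbol\zeta$ and $\delta$ by Lemma 5.2 with $\eta=\gamma=\varepsilon$. The weighted benchmark is at least $2/\ell$.

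Fix a lottery policy, and let $S_t$ be the set of contexts that give action $1$ probability more than $t$. An agent gets action $1$ with probability at most $t$ exactly when they do not reach $S_t$.

Let $p$ and $p'$ be the probabilities that the two types do not receive action $1$. Applying Lemmas 5.2 and 5.3 to each $S_t$, and integrating over $t\in[0,1]$, gives $p'\le p+o(1)$. The weighted reward is at most
$$\frac{1-p}\ell+2\varepsilon+\frac1\ell\Big(p'+\frac1\ell+\varepsilon\Big)\le\frac{1+o(1)}\ell.\qquad\square$$

### C.2 Proof of Proposition 6.2

**Upper bound.** Apply Proposition 4.2 to the two-action menu consisting of an action $a$ and the null action, with the true parameters, $\mathbf c=\boldsymbol\theta_a/2$, and $\tau=1$. That proposition does not use Assumption 3.2, and the resulting policy earns $\max\{\langle\boldsymbol\theta_a,\mathbf x\rangle,0\}$. These $n-1$ quantities sum to at least $V(\mathbf x)$, so one of the policies earns at least $\mathrm{OPT}/(n-1)$.

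**Lower bound.** Let action $n$ be null, and let agents strictly prefer smaller indices. Fix $\Lambda\ge2n$. In the first two coordinates, set $\boldsymbol\theta_a=\Lambda^a(\frac12-a,\,1)$ for $a<n$. For $0\le j<n$, give the type $\mathbf z_j=(1,j)$ weight $\Lambda^{-j}$. Then
$$\langle\boldsymbol\theta_a,\mathbf z_j\rangle=\Lambda^a\big(j-a+\tfrac12\big).$$

After weighting, a type $j\ge1$ contributes $1/2$ under action $j$, and at most $n/\Lambda$ under any other action. Type $0$ contributes $0$ under the null action, and at most $-\Lambda/2$ under any other. The weighted benchmark is $(n-1)/2$.

Perturb the types by a common $\boldsymbol\zeta$, and choose $\delta$ by Lemma 5.2. For fixed $n$ and $\Lambda$, this changes all rewards by $O(\eta)$. Fix a policy, and let $S_a$ be the set of contexts mapped into $\{1,\dots,a\}$. With probability at least $1-n^2\gamma$, the equivalence in Lemma 5.2 holds for every $S_a$ and every $\mathbf z_j$.

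On this event, suppose that two types $1\le j<j'$ receive actions $j$ and $j'$, respectively. Then $C(S_j)$ contains $\mathbf z_{j'}+\boldsymbol\zeta$ but not $\mathbf z_j+\boldsymbol\zeta$. Since $\mathbf z_j$ lies between $\mathbf z_0$ and $\mathbf z_{j'}$, convexity gives $\mathbf z_0+\boldsymbol\zeta\notin C(S_j)$. Type $0$ then receives a non-null action, and the total is at most $(n-1-\Lambda)/2+O(\eta)$.

If there are no two such types, the total is at most $1/2+n^2/\Lambda+O(\eta)$. Letting $\eta,\gamma\to0$, and then $\Lambda\to\infty$, shows that the price is at least $n-1$. $\square$
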